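# Frozen iterations for inverse gravimetry on a square: generic failure within depth bounds and a fourth root radius of convergence

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J06, 65J15, 65J20, 86A22

**Keywords:** Nonlinear ill-posed problem; Frozen steepest descent method; Inverse gravimetry; Runge approximation

**Abstract.** We ask whether the frozen regularized steepest descent method of George and Sabari (2018) regularizes the problem on which it was tested, the three dimensional inverse gravimetry problem on a square. Fix positive lower and upper depth bounds. For an open dense set of interfaces and a small noise level $\delta$, the iterates stay at a fixed distance from the solution until they violate the bounds. They do violate them if the regularization parameter $\alpha$ is small. The same holds for fine discretizations, and with any fixed bounded injective linear operator in place of the frozen derivative.

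In the positive direction, let $\alpha$ be small and let the interface be at least three quarters as deep as the constant initial guess. Then the method converges if the initial error plus $\delta/\sqrt\alpha$ is at most $c\alpha^{1/4}$. The earlier radius was of order $\alpha$. Along a sequence of parameters, the restriction on the noise is sharp up to one logarithm.

## 1. Introduction

The recovery of an interface between two media of constant density from gravity data is a standard test for iterative regularization methods (see [1–4]). It leads to the equation

$$F(u)=y,\qquad F(u)(x):=-\int_\Omega\frac{dx'}{(|x-x'|^2+u(x')^2)^{1/2}}, \tag{1.1}$$

where $u$ is the depth of the interface and $\Omega=(-a,a)^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $X=L^2(\Omega)$. Fix $0<d<H<D$ and give

$$Q:=\{u\in X: d\le u\le D\}$$

the metric of $X$. The operator $F$ is bounded on $X$ and Lipschitz continuous on $Q$. The solution is denoted by $\hat u$, and the data satisfy $\|y^\delta-F(\hat u)\|\le\delta$. The derivative at the constant depth $H$,

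$$(Av)(x)=\int_\Omega\frac{H\,v(x')\,dx'}{(|x-x'|^2+H^2)^{3/2}}, \tag{1.2}$$

is compact, self-adjoint, positive and injective.

Building on [5,6], George and Sabari [1] studied the iteration

$$u_{k+1}=u_k-\beta\,[A(F(u_k)-y^\delta)+\alpha(u_k-H)],\qquad u_0=H. \tag{1.3}$$

We allow any $\alpha>0$ and $0<\beta\le(\|A\|^2+\alpha)^{-1}$. The intended limit is the Tikhonov type regularizer $u_\alpha^\delta$, which solves

$$A(F(u)-y^\delta)+\alpha(u-H)=0. \tag{1.4}$$

For (1.1) they appeal to Lipschitz continuity of the derivative. This gives convergence of (1.3) within a radius of order $\alpha$, and solvability of (1.4) within a radius of order $\sqrt\alpha$ [1, Remark 2.5]. Neither result permits $\alpha\to0$ for a fixed $\hat u\ne H$.

Results for related methods with a fixed radius rest on range invariance [7,8] or on other local restrictions on the nonlinearity [2,3]. To our knowledge these have not been verified for (1.1). For a filtered Fourier iteration, Granser [9] gave a convergence condition that links the size of the relief to the cut-off frequency.

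We ask whether (1.3) recovers a fixed interface as $\alpha,\delta\to0$ and, if it does not, whether another frozen operator would. We therefore consider all methods

$$u_{k+1}=u_0-\sum_{j=0}^{k}c_{kj}\,B(F(u_j)-y^\delta),\qquad c_{kj}\ge0, \tag{1.5}$$

where $B$ is a fixed bounded injective linear operator. The coefficients may depend on the data in any way. Method (1.3) corresponds to $B=A$ and $c_{kj}=\beta(1-\alpha\beta)^{k-j}$. The class also contains corrections of Bott type [10] ($B=I$), the frozen Levenberg–Marquardt method with fixed damping, and their heavy ball variants. The analogue of (1.4) is

$$B(F(u)-y^\delta)+\alpha(u-u_0)=0. \tag{1.6}$$

For $B=I$ this is the Lavrentiev scheme used in [4].

Our first result is that, for each $B$ and $u_0\in Q$, there is an open dense set of interfaces which (1.5) cannot approach while its iterates remain in $Q$. Our second result concerns $\hat u\ge3H/4$ and small $\alpha$. Method (1.3) then converges if

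$$r:=\|\hat u-H\|+\frac{\delta}{\sqrt\alpha}\le c_0\,\alpha^{1/4}, \tag{1.7}$$

and the exponent $1/4$ in this condition cannot be lowered.

Several of our tools are classical. Testing against harmonic functions goes back to Novikov's uniqueness method (see [11]). We also use harmonic Runge approximation [12], monotone dependence of minimizers on a parameter [13], and the trace bound for the rank of a matrix (see [14]).

Section 2 proves the first result, and Section 3 extends it to the discretized method. Section 4 treats (1.7). Section 5 gives analytic counterexamples close to $H$ and treats the projected method. The constants $c,C>0$ may change from line to line.

## 2. Divergence analysis of method (1.5)

The following assumption is in force in Sections 2 and 3.

**Assumption 2.1.** The operator $B:X\to X$ is linear, bounded and injective, and $u_0\in Q$.

In particular, $B^*$ has dense range. Put $\Sigma:=\overline\Omega\times[d,D]$. For $g\in X$ and $t>0$ define

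$$U_g(x,t):=-\int_\Omega\frac{g(x')\,dx'}{(|x-x'|^2+t^2)^{1/2}},\qquad V_g:=\partial_tU_g .$$

Both functions are harmonic in $\{t>0\}\subset\mathbb R^3$. If $u$ has a positive lower bound, then

$$\langle g,F(u)\rangle=\int_\Omega U_g(x,u(x))\,dx,\qquad Ag=V_g(\cdot,H)|_\Omega. \tag{2.1}$$

**Lemma 2.2.** *Let $K\subset\{t>0\}$ be compact with $\mathbb R^3\setminus K$ connected, and let $X_0$ be a dense subspace of $X$. Every function harmonic near $K$ is a uniform limit on $K$ of functions $U_g$ with $g\in X_0$.*

**Proof.** Let a signed measure $\mu$ on $K$ annihilate these $U_g$, and put $p(z)=\int|z-z'|^{-1}d\mu(z')$. Then $p=0$ on $\Omega\times\{0\}$, hence on the whole plane $t=0$ by analyticity. The maximum principle gives $p=0$ for $t\le0$, and connectedness gives $p=0$ outside $K$. If $\psi\in C_c^\infty(\mathbb R^3)$ is harmonic near $K$, then

$$\int\psi\,d\mu=-\frac1{4\pi}\int p\,\Delta\psi=0.$$

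The Hahn–Banach theorem completes the proof. □

**Definition 2.3.** For $u^*\in Q$ and $w\in X$ write

$$\xi(u):=\langle w,u-u_0\rangle,\qquad J(u):=\langle w,B(F(u)-F(u^*))\rangle .$$

We call $w$ a *barrier* for $u^*$ if

$$J\ge0\ \text{ on }Q,\qquad \gamma:=\inf\{J(u):u\in Q,\ \xi(u)\le1\}>0. \tag{2.2}$$

Since $J(u^*)=0$, a barrier satisfies $\xi(u^*)>1$, whereas $\xi(u_0)=0$. To reach $u^*$, an iteration must therefore increase $\xi$. By (2.2), every correction computed in $Q\cap\{\xi\le1\}$ decreases it.

**Theorem 2.4.** *Let $\bar u\in C^\infty(\overline\Omega)$ and $\eta>0$ satisfy $d+3\eta<\bar u<D-3\eta$. Then some $u^*\in Q$ with $\|u^*-\bar u\|_\infty\le3\eta$ has a barrier. In particular, the interfaces having a barrier are dense in $Q$.*

**Proof.** By (2.1), minimizing $U_{B^*w}$ on each vertical line produces an interface with $J\ge0$. The difficulty is to make $\xi(u^*)$ positive. We first construct a family of such minimizers with a moving jump. We then add to $w$ a large vector that detects the jump but has a negligible potential.

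*Step 1: a monotone family.* Put $\tau=t-\bar u(x)$ and $x^\pm=(\pm a,0)$. Let $K_0$ consist of the points of $\Sigma$ with $|\tau|\le\eta$ or $|\tau|\ge3\eta$, together with the segments

$$\{x=x^+,\ -3\eta\le\tau\le0\},\qquad\{x=x^-,\ 0\le\tau\le3\eta\}.$$

Let

$$K_1=\{(x,t)\in\Sigma: x_1\ge0,\ \tau=2\eta\}\cup\{(x,t)\in\Sigma: x_1\le0,\ \tau=-2\eta\}.$$

These compact sets are disjoint. Any other point of $\Sigma$ can be moved out of $\Sigma$ without meeting them, by varying $x_2$ with $x_1$ and $\tau$ fixed. Hence $K_0\cup K_1$ has connected complement.

By Lemma 2.2 there is $w_0$ with $U_{B^*w_0}>-1/4$ on $K_0$ and $U_{B^*w_0}<-3/4$ on $K_1$. Since $V_g>0$ for $g\equiv1$, density also gives $w_1$ with $V_{B^*w_1}\ge1$ on $\Sigma$. Put $U^s=U_{B^*(w_0+sw_1)}$. Choose $\sigma\in(0,1]$ so that, for $0\le s\le\sigma$, we have $U^s>-1/2$ on $K_0$ and $U^s<-1/2$ on $K_1$.

Let $t_s(x)$ be the least minimizer of $U^s(x,\cdot)$ on $[d,D]$. It is lower semicontinuous, hence measurable. Every vertical line over $\overline\Omega$ meets $K_1$, so

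$$\eta<|t_s-\bar u|<3\eta. \tag{2.3}$$

Adding the minimality inequalities for two parameters $s<s'$ and using $V_{B^*w_1}>0$, we obtain $t_{s'}\le t_s$.

*Step 2: the jump moves.* Define

$$b(x,s)=\min_{\eta\le\tau\le3\eta}U^s(x,\bar u(x)+\tau)-\min_{-3\eta\le\tau\le-\eta}U^s(x,\bar u(x)+\tau).$$

This function is Lipschitz in $x$, uniformly in $s$, and $b(x^+,s)<0<b(x^-,s)$. Since $V_{B^*w_1}\ge1$,

$$b(x,s')-b(x,s)\ge2\eta(s'-s)\qquad(s<s').$$

Take a zero of $b(\cdot,(s+s')/2)$. Within distance $c(s'-s)$ of it we have $b(x,s)<0<b(x,s')$. Thus

$$t_s-t_{s'}\ge2\eta\quad\text{on a set of measure at least }c(s'-s)^2. \tag{2.4}$$

*Step 3: stable parameters.* Let $n$ be a large integer and $\omega=n^{-8}$. The constants below do not depend on $n$. Divide $[0,\sigma]$ into $2n+1$ equal intervals and keep the $n+1$ odd-numbered ones.

Each of them contains at least $cn^7$ nonoverlapping intervals $[s-\omega,s+\omega]$. By monotonicity, the corresponding norms $\|t_{s-\omega}-t_{s+\omega}\|_{L^1}$ add up to at most $D|\Omega|$. So one of them is at most $Cn^{-7}$. For large $n$ we obtain $s_0<\dots<s_n$ with

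$$s_j-s_{j-1}\ge c/n,\qquad \|t_{s_j-\omega}-t_{s_j+\omega}\|\le n^{-3}. \tag{2.5}$$

*Step 4: a vector with a negligible potential.* Let $\mathcal P$ be the space of polynomials of degree less than $\lfloor n^{1/4}\rfloor$ in each variable, and let $Z=B\mathcal P$. Then $\dim Z\le\sqrt n$. If $w'\perp Z$, then $B^*w'\perp\mathcal P$. The kernel of $V_g$ is smooth in $x'$, uniformly for $(x,t)\in\Sigma$, so Jackson's approximation theorem gives

$$|V_{B^*w'}|\le Cn^{-12}\|w'\|\quad\text{on }\Sigma\qquad(w'\perp Z). \tag{2.6}$$

We claim that $\operatorname{dist}(t_{s_j}-u_0,Z)\ge n^{-2}$ for some $j$. Otherwise each $e_j=t_{s_{j-1}}-t_{s_j}$, $1\le j\le n$, lies within $2n^{-2}$ of $Z$. By (2.4), $e_i\ge2\eta$ on a set $E_i$ with $|E_i|\ge cn^{-2}$.

Let $M_{ij}$ be the mean of $e_j$ over $E_i$. The matrix $M$ has nonnegative entries, row sums at most $D$, and diagonal entries at least $2\eta$. Hence

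$$\operatorname{tr}M\ge2\eta n,\qquad\|M\|_F\le D\sqrt n,$$

where $\|\cdot\|_F$ is the Frobenius norm. Replacing each $e_j$ by its projection onto $Z$ changes each entry by at most $2n^{-2}|E_i|^{-1/2}\le C/n$. The resulting matrix $M'$ has rank at most $\sqrt n$. Therefore

$$2\eta n-C\le\operatorname{tr}M'\le(\operatorname{rank}M')^{1/2}\|M'\|_F\le n^{1/4}(D\sqrt n+C).$$

This is false for large $n$, which proves the claim.

*Step 5: the barrier.* By Step 4 there are $s=s_j$ and a unit vector $w'\perp Z$ with $\langle w',t_s-u_0\rangle\ge n^{-2}$. Put

$$w=w_0+sw_1+n^3w',\qquad \mathcal I=\{u\in Q:t_{s+\omega}\le u\le t_{s-\omega}\}.$$

Then $\xi(t_s)\ge n-C$ and $\|w\|\le2n^3$. By (2.5), $\xi\ge2$ on $\mathcal I$ if $n$ is large.

Let $U=U_{B^*w}$. For large $n$, (2.6) gives

$$\partial_t(U-U^{s-\omega})\ge\omega/2,\qquad\partial_t(U-U^{s+\omega})\le-\omega/2\qquad\text{on }\Sigma.$$

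For $t\in[d,D]$ let $\tilde t$ be the nearest point of $[t_{s+\omega}(x),t_{s-\omega}(x)]$. The minimality of $t_{s\pm\omega}(x)$ and the last two inequalities yield

$$U(x,t)\ge U(x,\tilde t)+\frac\omega2|t-\tilde t|.$$

Let $u^*(x)$ be the least minimizer of $U(x,\cdot)$ on $[d,D]$. Then $u^*\in\mathcal I$, so $\|u^*-\bar u\|_\infty\le3\eta$ by (2.3). For $u\in Q$, with pointwise truncation $\tilde u\in\mathcal I$, we get from (2.1)

$$J(u)\ge\frac\omega2\|u-\tilde u\|_{L^1}\ge\frac{\omega}{2D}\|u-\tilde u\|^2 .$$

If $\xi(u)\le1$, then $\|u-\tilde u\|\ge1/\|w\|$. Hence (2.2) holds. □

**Theorem 2.5.** *There is an open dense set $\mathcal G\subset Q$, depending on $B$ and $u_0$, with the following property. For each $\hat u\in\mathcal G$ there are $\rho,\delta_*,\Theta>0$ such that, for all data with $0\le\delta\le\delta_*$ and all $c_{kj}\ge0$, the iterates (1.5) satisfy:*

(a) *If $u_0,\dots,u_k\in Q$, then $\|u_{k+1}-\hat u\|\ge\rho$.*

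(b) *If, in addition, $\sum_{j\le k}c_{kj}>\Theta$, then $u_{k+1}\notin Q$.*

*In particular, for $B=A$ and $u_0=H$, method (1.3) leaves $Q$ whenever $\alpha<1/\Theta$.*

**Proof.** Let $\mathcal G$ be the union, over all $u^*$ with a barrier $w$, of the sets

$$\{\hat u\in Q:\ \xi(\hat u)>1,\ \ \|B^*w\|\,\|F(\hat u)-F(u^*)\|<\gamma/4\}.$$

Each is an open neighbourhood of $u^*$ in $Q$. By Theorem 2.4, $\mathcal G$ is dense. For $\hat u$ in such a set, put $\delta_*=\gamma/(4\|B^*w\|)$. Then

$$\langle w,B(F(u)-y^\delta)\rangle\ge\gamma/2\qquad(u\in Q,\ \xi(u)\le1). \tag{2.7}$$

If $u_0,\dots,u_k\in Q$, induction gives

$$\xi(u_{k+1})\le-\frac\gamma2\sum_{j\le k}c_{kj}\le0.$$

This proves (a) with $\rho=1/\|w\|$ and (b) with $\Theta=2\gamma^{-1}\sup_Q|\xi|$. For (1.3), the sum of the coefficients tends to $1/\alpha$. □

The regularizer itself can fail to exist.

**Theorem 2.6.** *If $\hat u$ has a barrier, there are $\alpha_*,c>0$ such that (1.6) has no solution in $Q$ for $0<\alpha<\alpha_*$ and $\delta\le c\alpha$. For every $\hat u$ in a residual subset of $Q$, equation (1.6) with exact data has no solution in $Q$ along some sequence $\alpha\to0$.*

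**Proof.** Let $w$ be a barrier for $u^*$, and let $\alpha<\alpha_*:=\gamma/(1+\sup_Q|\xi|)$. Considering the cases $\xi>1$ and $\xi\le1$ separately, we find $J+\alpha\xi>\alpha$ on $Q$. A solution of (1.6), however, satisfies

$$J(u)+\alpha\xi(u)=\langle B^*w,y^\delta-F(u^*)\rangle.$$

So there is none in $Q$ if $\|B^*w\|\,\|y^\delta-F(u^*)\|\le\alpha$. This proves the first assertion.

For fixed $\alpha$, the last inequality holds with $y^\delta=F(\hat u)$ for all $\hat u$ near $u^*$. Thus the set of $\hat u$ for which some $\alpha<1/j$ admits no solution contains an open dense set. Intersect these sets over $j$. □

**Remark 2.7.**

1. The smooth elements of $\mathcal G$ are uniformly dense in $Q\cap C(\overline\Omega)$. Indeed, $u^*$ in Theorem 2.4 is an $L^2$ limit of smooth functions that are uniformly within $3\eta$ of $\bar u$.
2. Enlarging the depth bounds does not help. Apply Theorem 2.4 to the intervals $[1/j,j]\supset[d,D]$, keeping $\bar u\pm3\eta$ in $(d,D)$. For a residual set of $\hat u\in Q$ it follows that, even with exact data, no sequence (1.5) that stays between two positive constants has $\hat u$ as a limit point.

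## 3. Finite dimensional realization of method (1.5)

Let $P_h$ be orthogonal projections of finite rank with $P_h\to I$ pointwise as $h\to0$, and with $P_hu_0=u_0$. Piecewise constant functions on refining grids and $u_0=H$ are an example. Consider

$$u^h_{k+1}=u_0-\sum_{j=0}^kc_{kj}\,P_hB(F(u_j^h)-y^\delta),\qquad u_0^h=u_0. \tag{3.1}$$

This includes the discretized method of [1]. The operator $P_hB$ is not injective, but one barrier serves for all fine grids.

**Theorem 3.1.** *Let $\hat u\in\mathcal G$. There is $h_*>0$ such that, for $h\le h_*$, assertions (a) and (b) of Theorem 2.5 hold for (3.1), with the same $\rho$ and $\delta_*$ and with $2\Theta$ in place of $\Theta$.*

**Proof.** For $u\in Q$ and $\delta\le\delta_*$,

$$|\langle w,(I-P_h)B(F(u)-y^\delta)\rangle|\le C\|(I-P_h)w\|.$$

The right side is at most $\gamma/4$ for small $h$. So (2.7) holds for $P_hB$ with $\gamma/4$ in place of $\gamma/2$, and the same induction applies. □

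## 4. Error bounds near the initial guess

From now on $B=A$ and $u_0=H$. In this section the constants depend only on $\Omega$ and $H$, unless stated otherwise.

Let $\Lambda=(-\Delta)^{1/2}$ on $\mathbb R^2$, and extend $g\in X$ by zero. The Poisson formula gives

$$V_g(\cdot,t)=2\pi e^{-t\Lambda}g,\qquad\|A^{1/2}g\|^2=2\pi\|e^{-H\Lambda/2}g\|_{L^2(\mathbb R^2)}^2 .$$

By the Cauchy–Schwarz inequality in the Fourier variable,

$$|\partial_tV_g|+|\partial_t^2V_g|\le C\|A^{1/2}g\|\qquad(t\ge3H/4). \tag{4.1}$$

Put $\mathcal R(v)=F(H+v)-F(H)-Av$. For $v,v'\ge-H/4$, identity (2.1) gives

$$\langle g,\mathcal R(v)-\mathcal R(v')\rangle=\int_\Omega\int_{v'(x)}^{v(x)}[V_g(x,H+s)-V_g(x,H)]\,ds\,dx.$$

By (4.1) and duality, every bounded Borel function $\varphi$ then satisfies

$$\|\varphi(A)(\mathcal R(v)-\mathcal R(v'))\|\le C_0\|A^{1/2}\varphi(A)\|\,(\|v\|+\|v'\|)\,\|v-v'\|. \tag{4.2}$$

**Lemma 4.1.** *Let $\varepsilon,K>0$, and let $\alpha$ be sufficiently small in terms of $\varepsilon$ and $K$. If $v=Ag$ with $\|g\|\le K/\alpha$ and $\|v\|\le\alpha^\varepsilon$, then $\|v\|_\infty\le\alpha^{\varepsilon/2}$.*

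**Proof.** For every integer $p\ge2$, the Gagliardo–Nirenberg inequality gives

$$\|v\|_\infty\le C_p\|v\|^{1-1/p}\|v\|_{H^p}^{1/p}\le C_p\|v\|^{1-1/p}\|g\|^{1/p}.$$

Choose $p$ with $(1+\varepsilon)/p<\varepsilon/2$. □

Suppose that $\delta\le1$ and that $u$ is an iterate of (1.3) or a solution of (1.4). Since $F$ is bounded, $u-H=Ag$ with $\|g\|\le C/\alpha$. So Lemma 4.1 can be applied to $u-H$.

### 4.1. A sufficient condition

**Theorem 4.2.** *There are $c_0,\alpha_0>0$ with the following property. Let $\hat u\in X$, $\hat u\ge3H/4$ and $\alpha\le\alpha_0$, and let (1.7) hold. Then (1.4) has exactly one solution $u_\alpha^\delta$ with $\|u_\alpha^\delta-H\|\le2r$, and the iterates (1.3) satisfy*

$$\|u_k-u_\alpha^\delta\|\le4r\,e^{-\alpha\beta k/2}. \tag{4.3}$$

*Moreover,*

$$\|u_\alpha^\delta-\hat u\|\le2\|\alpha(A^2+\alpha I)^{-1}(\hat u-H)\|+\frac\delta{\sqrt\alpha}. \tag{4.4}$$

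**Proof.** Take $c_0\le1/6$ and $\alpha_0\le1$, and put $\hat v=\hat u-H$. For $v=u-H$, equation (1.4) reads

$$v=\Phi(v):=(A^2+\alpha I)^{-1}A\,[A\hat v+\mathcal R(\hat v)-\mathcal R(v)+y^\delta-F(\hat u)].$$

Let $\mathcal S=\{v:\|v\|\le2r,\ \|v\|_\infty\le H/4\}$. We have $\|(A^2+\alpha I)^{-1}A^{3/2}\|\le\alpha^{-1/4}$. For small $c_0$, estimate (4.2) therefore gives

$$\|(A^2+\alpha I)^{-1}A(\mathcal R(v)-\mathcal R(v'))\|\le\tfrac14\|v-v'\|,\qquad v,v'\in\mathcal S\cup\{\hat v\}. \tag{4.5}$$

Hence $\|\Phi(v)\|\le r+3r/4$ on $\mathcal S$. Also $\Phi(v)=Ag$ with $\|g\|\le C/\alpha$. By Lemma 4.1, $\Phi$ maps $\mathcal S$ into itself if $\alpha_0$ is small. It is a contraction, and we denote its fixed point by $v_*=u_\alpha^\delta-H$.

By Lemma 4.1, every solution with $\|v\|\le2r$ lies in $\mathcal S$, which gives uniqueness. Subtracting $\hat v$ from $v_*=\Phi(v_*)$ and using (4.5) and $\|(A^2+\alpha I)^{-1}A\|\le1/(2\sqrt\alpha)$ gives (4.4).

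Next put $S=I-\beta(A^2+\alpha I)$, $q=e^{-\alpha\beta/2}$, $v_k=u_k-H$ and $z_k=v_k-v_*$. Then

$$z_{k+1}=S^{k+1}z_0-\beta\sum_{j=0}^kS^jA\,(\mathcal R(v_{k-j})-\mathcal R(v_*)).$$

Since $\beta(\|A\|^2+\alpha)\le1$, spectral calculus gives

$$\|S^j\|\le q^{2j},\qquad\|S^jA^{3/2}\|\le Cq^{2j}(\beta(j+1))^{-3/4}.$$

Consequently,

$$\beta\sum_{j\ge0}q^{-j-1}\|S^jA^{3/2}\|\le C\int_0^\infty e^{-\alpha s/2}s^{-3/4}\,ds\le C\alpha^{-1/4}.$$

Estimate (4.3) holds for $k=0$. Suppose that it holds up to $k$. For $i\le k$ we then have $\|v_i\|\le6r\le\alpha^{1/4}$, and $\|v_i\|_\infty\le H/4$ by Lemma 4.1. So (4.2) applies and yields

$$\|z_{k+1}\|\le(2r+Cr^2\alpha^{-1/4})\,q^{k+1}\le4r\,q^{k+1}$$

for small $c_0$. □

### 4.2. Sharpness of the exponent

The factor $A^{1/2}$ in (4.1) is essentially optimal. The reason is that $\Lambda$ is nonlocal: a function $f$ can be extremely small on $\Omega$ while its distant values keep $\Lambda f$ much larger there. The same nonlocality underlies the approximation theorem of [15].

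**Lemma 4.3.** *For infinitely many integers $n$, the spectral subspace of $A$ for $(2^{-n-1},2^{-n}]$ contains a function $g$ with*

$$\|A^{1/2}g\|=1,\qquad\partial_tV_g(\cdot,H)\ge\frac1{2n}\quad\text{on }\Omega.$$

**Proof.** For $G\in L^2(\mathbb R^2)$ put

$$f=\sqrt{2\pi}\,e^{-H\Lambda/2}G,\qquad TG=f|_\Omega,\qquad m(G)=-(\Lambda f)|_\Omega .$$

If $\|G\|_{L^2}\le1$, every derivative of $f$ is bounded by a constant depending on its order. Also, $f$ extends holomorphically to $|\operatorname{Im}x|\le H/4$ with $|f|\le C$. In particular, $T$ is injective, and $TT^*=A$.

Let $(\lambda_j,\phi_j)$ be an orthonormal eigensystem of $A$. The functions $G_j=\lambda_j^{-1/2}T^*\phi_j$ form an orthonormal basis of $L^2(\mathbb R^2)$, and

$$m_j:=m(G_j)=\lambda_j^{-1/2}\partial_tV_{\phi_j}(\cdot,H)|_\Omega.$$

Let $\bar m_j$ be the mean of $m_j$ over $\Omega$. For a large integer $N$ put $\ell=\ln N$ and $\mathcal J=\{j:\lambda_j\le2^{-N}\}$. We shall prove

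$$\sum_{j\in\mathcal J}\|m_j-\bar m_j\|_\infty^2\le C\ell^{-6},\qquad\sum_{j\in\mathcal J}\bar m_j^2\ge c\,\ell^{-4}. \tag{4.6}$$

*A representation.* Suppose that $\|G\|_{L^2}\le1$, that $R$ is large, and that

$$|f|\le e^{-R}\quad\text{for }|x|\le2R. \tag{4.7}$$

Let $0\le\chi\le1$ be a smooth cut-off, equal to $1$ for $|x|\le R/2$ and to $0$ for $|x|\ge R$, with derivatives bounded independently of $R$. Interpolation between (4.7) and the bounds on the derivatives gives $\|\chi f\|_{H^5}\le CR^{-5}$. Off the diagonal, $-\Lambda$ has the kernel $(2\pi)^{-1}|x-x'|^{-3}$. Thus

$$m(G)(x)=\frac1{2\pi}\int_{\mathbb R^2}\frac{(1-\chi(x'))f(x')}{|x-x'|^3}\,dx'+O(R^{-5})\quad\text{in }C^2(\overline\Omega). \tag{4.8}$$

*The upper bound.* Let $G$ be a unit vector in the closed span of $\{G_j:j\in\mathcal J\}$. Then $\|TG\|\le2^{-N/2}$, and interpolation gives $|f|\le C2^{-N/4}$ on $\Omega$.

Along each line through the origin, apply the two-constants theorem in the strip of half-width $H/4$, slit along $[-a,a]$. By Harnack's inequality, the harmonic measure of the slit at a real point $s$ is at least $ce^{-C|s|}$. Hence

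$$|f(x)|\le C\exp(-cNe^{-C|x|}).$$

So (4.7) holds with $R=c_1\ell$ for a small constant $c_1$. By (4.8) and the Cauchy–Schwarz inequality, $|\partial^\nu m(G)|\le C\ell^{-3}$ on $\Omega$ for $1\le|\nu|\le2$. Taking the supremum over $G$ gives

$$\sum_{j\in\mathcal J}|\partial^\nu m_j(x)|^2\le C\ell^{-6}\qquad(x\in\Omega).$$

Integration over $\Omega$ and the Poincaré and Sobolev inequalities give the first estimate in (4.6).

*The lower bound.* Take $R=H\ell$ and

$$f(x)=\frac\kappa R\exp\Big(-e^{(4R-x_1)/H}-\frac{x_1^2+x_2^2}{R^2}\Big).$$

This function is entire. For $|y|\le H$ we have $\cos(y_1/H)>0$, so $\|f(\cdot+iy)\|_{L^2}\le C\kappa$. Plancherel's theorem, applied with $y=(\pm H,0)$ and $y=(0,\pm H)$, gives $\|e^{H\Lambda/2}f\|_{L^2}\le C\kappa$. For a small fixed $\kappa>0$, the function $f$ therefore comes from some $G$ with $\|G\|_{L^2}\le1$.

We have $f\le e^{-N^2}$ for $|x|\le2R$, so (4.8) applies. Further, $f>0$ everywhere, and $f\ge c/R$ on $\{x_1\ge4R,\ |x|\le5R\}$. Hence $m(G)\ge c\ell^{-2}$ on $\Omega$. On the other hand,

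$$\sum_{j\notin\mathcal J}\langle G,G_j\rangle^2\le2^N\|TG\|^2\le C2^Ne^{-2N^2}.$$

The mean of $m(G)$ is a bounded linear functional of $G$, so these indices make a negligible contribution to it. The second estimate in (4.6) follows.

*Choice of the band.* For large $N$, (4.6) gives

$$\sum_{j\in\mathcal J}\big(\bar m_j^2-4\|m_j-\bar m_j\|_\infty^2\big)>\sum_{n\ge N}n^{-2}.$$

So for some $n\ge N$, the part of the left side with $\lambda_j\in(2^{-n-1},2^{-n}]$ is at least $n^{-2}$. Summing over this band only, put

$$\mu=\Big(\sum\bar m_j^2\Big)^{1/2},\qquad g=\mu^{-1}\sum\bar m_j\lambda_j^{-1/2}\phi_j.$$

Then $\mu\ge1/n$, $\sum\|m_j-\bar m_j\|_\infty^2\le\mu^2/4$ and $\|A^{1/2}g\|=1$. Finally,

$$\partial_tV_g(\cdot,H)=\mu^{-1}\sum\bar m_jm_j\ge\mu-\frac\mu2\ge\frac1{2n}\quad\text{on }\Omega.\qquad\square$$

**Theorem 4.4.** *Let $\hat u=H$. There are a sequence $\alpha\to0$ and data with*

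$$\frac\delta{\sqrt\alpha}=24\,\alpha^{1/4}\ln\frac1\alpha$$

*for which the following holds. For each $\varepsilon>0$ and all sufficiently small $\alpha$ in the sequence, (1.4) has no solution in the ball $\|u-H\|\le\alpha^\varepsilon$, and the iterates (1.3) leave this ball.*

**Proof.** Take $n$ and $g$ from Lemma 4.3, and put

$$\lambda=2^{-n},\qquad\alpha=\lambda^2,\qquad w=A^{-1}g,\qquad y^\delta=F(H)-\delta\frac g{\|g\|}.$$

Then $\delta\ge33n\lambda^{3/2}$, $\|g\|\ge\lambda^{-1/2}$ and $\|Ag+\alpha w\|\le4\lambda^{1/2}$. By (4.1), $\partial_tV_g\ge1/(4n)$ for $x\in\Omega$ and $|t-H|\le c/n$. If $\|v\|_\infty\le c/n$, then Taylor's formula and (2.1) give

$$
\begin{aligned}
\langle w,A(F(H+v)-y^\delta)+\alpha v\rangle
&\ge\delta\lambda^{-1/2}-4\lambda^{1/2}\|v\|+\frac{\|v\|^2}{8n}\\
&\ge33n\lambda-32n\lambda=n\lambda .
\end{aligned}
$$

By Lemma 4.1, a solution or an iterate in the given ball satisfies $\|u-H\|_\infty\le\alpha^{\varepsilon/2}\le c/n$ for large $n$. So the ball contains no solution. Each step taken from the ball decreases $\langle w,u_k\rangle$ by at least $\beta n\lambda$, so the iterates cannot remain in it. □

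**Remark 4.5.** The balancing principle [16], as used in [1], relies on a bound like (4.4) for parameters down to $\alpha=\delta^2$ when the discretization error is negligible. For (1.1) this bound can already fail at $\alpha\asymp(\delta/\ln(1/\delta))^{4/3}$, even when the initial guess is the exact solution.

## 5. Analytic examples

The interfaces constructed in Theorem 2.4 have jumps. For method (1.3), neither roughness nor a poor initial guess is needed.

**Theorem 5.1.** *Let $B=A$ and $u_0=H$. For every $p\in\mathbb N$ and $\eta>0$ there is a real analytic function $u^*$ on $\overline\Omega$, with $d<u^*<D$ and $\|u^*-H\|_{C^p}<\eta$, which has a barrier $w\in L^\infty(\Omega)$. Moreover,*

$$\xi(u^*)\ge3,\qquad J(u)\ge\tfrac14\|u-u^*\|^2\quad(u\in Q). \tag{5.1}$$

**Proof.** Let $K_0\subset\{t>0\}$ be a closed rectangular box containing $\Sigma$ in its interior. In the half-plane $\{x_2=0,\ t>0\}$, take a rectangle that contains the cross-section of $K_0$ in its interior, and let $\Gamma$ be its boundary. Let $K_1$ be a thin closed neighbourhood of $\Gamma$ in $\mathbb R^3$. The complement of $K_0\cup K_1$ is connected.

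Apply Lemma 2.2, with $X_0=A(L^\infty(\Omega))$, to the harmonic function that equals $\frac12(t-H)^2-\frac12x_1^2$ near $K_0$ and $t$ near $K_1$. By interior estimates we obtain $w_0\in L^\infty$ such that $V:=V_{Aw_0}$ is positive on $\Gamma$ and as close as we wish to $t-H$ in $C^{p+1}(\Sigma)$. We may thus assume that $\partial_tV\ge3/4$ on $\Sigma$, and that the zeros of $V$ in $\Sigma$ form the graph of an analytic function $\bar u$ with $d<\bar u<D$ and $\|\bar u-H\|_{C^p}<\eta$.

We claim that $f=\bar u-H$ is not in $\operatorname{ran}A^{1/2}=\operatorname{ran}T$. Otherwise $f$ would extend analytically to $\mathbb R^2$. The curve $(x_1,0,H+f(x_1,0))$, $x_1\ge0$, starts inside the rectangle and must meet $\Gamma$. By analytic continuation, $V$ vanishes on this curve up to the first meeting point. This contradicts $V>0$ on $\Gamma$.

It follows that $\sum_j\lambda_j^{-1}\langle f,\phi_j\rangle^2=\infty$. Put $\theta=d/(4H)$. The kernel of $A$ is smooth, so $\sum_j\lambda_j^\theta<\infty$. Hence the sequence $\lambda_j^{-(1+\theta)/2}\langle f,\phi_j\rangle$ is unbounded. Hölder's inequality in the Fourier variable also gives

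$$\|V_{\phi_j}\|_{C^{p+1}(\Sigma)}\le C\|e^{-d\Lambda/4}\phi_j\|_{L^2(\mathbb R^2)}\le C\lambda_j^\theta .$$

For $w=w_0\pm\lambda_j^{-(1+\theta)/2}\phi_j$ we therefore have

$$\|V_{Aw}-V\|_{C^{p+1}(\Sigma)}=O(\lambda_j^{(1+\theta)/2}).$$

For large $j$, $\partial_tV_{Aw}\ge1/2$ on $\Sigma$. The zeros of $V_{Aw}$ in $\Sigma$ then form an analytic graph $u^*$ with $d<u^*<D$, $\|u^*-H\|_{C^p}<\eta$ and $\|u^*-\bar u\|_\infty=O(\lambda_j^{(1+\theta)/2})$. Thus

$$\xi(u^*)=\pm\lambda_j^{-(1+\theta)/2}\langle f,\phi_j\rangle+O(1).$$

Choose a large $j$ and the sign so that $\xi(u^*)\ge3$. The bound on $J$ follows from (2.1) and $\partial_tV_{Aw}\ge1/2$. Finally, (5.1) implies (2.2). □

In [1, Remark 2.5] it is proposed to follow each step by the metric projection $P_Q$. This does not rescue these examples.

**Theorem 5.2.** *Let $u^*$ be as in Theorem 5.1 and $y^\delta=F(u^*)$. There is $\rho>0$ such that, for all $\alpha,\beta>0$, the map*

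$$u\mapsto P_Q\big(u-\beta[A(F(u)-y^\delta)+\alpha(u-H)]\big)$$

*has no fixed point within distance $\rho$ of $u^*$.*

**Proof.** Let $u$ be a fixed point, put $e=\|u-u^*\|$, and let $\Psi$ be the expression in square brackets. Since $P_Q$ is pointwise truncation, $\Psi=0$ almost everywhere outside $E=\{u=d\}\cup\{u=D\}$. We have $|E|\le Ce^2$ and $\|\Psi\|_\infty\le C(e+\alpha)$. For small $e$, (5.1) gives $\xi(u)\ge2$. Since $w\in L^\infty$,

$$\tfrac14e^2+2\alpha\le J(u)+\alpha\xi(u)=\langle w,\Psi\rangle\le Ce^2(e+\alpha),$$

with $C$ independent of $\alpha$ and $\beta$. This is impossible if $Ce\le1/4$ and $Ce^2\le1$. □

## 6. Conclusion

For inverse gravimetry on a square, no fixed bounded injective linear operator allows a method of the form (1.5) to recover a generic interface while its iterates stay within positive depth bounds. For the frozen steepest descent method, this failure occurs even at analytic interfaces arbitrarily close to the initial guess. For small $\alpha$ and $\hat u\ge3H/4$, the method converges under (1.7), and the exponent $1/4$ there is optimal.

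Optimality is proved along a sequence of parameters and through the noise term. We do not know the optimal exponent for exact data. Theorem 2.5 does not cover operators $B$ that vary with $k$ or $\delta$. Its error floor may be very small, so it does not conflict with the computations reported in [1].
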